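# Divergence-Free Frames for Riemannian Score-Based Generative Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian score-based generative models expand the score along vector fields that span the tangent bundle. On compact Lie groups these fields can be taken orthonormal and divergence-free, so that noising and score matching keep their Euclidean form. We ask whether such fields exist without symmetry, and how many are needed. We prove that every compact Riemannian manifold of dimension $d\ge3$, with any smooth positive reference density, has a smooth Parseval frame of at most $10d$ divergence-free fields. For $d\ge50$ we find the least size exactly: it is the least number of fields spanning the tangent bundle. In these dimensions the Laplace–Beltrami operator is therefore a sum of at most $2d-1$ squares, where Nash's theorem gives order $d^2$. Moreover, every parallelizable compact manifold of such a dimension has a divergence-free orthonormal frame, whatever its metric.

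## 1 Introduction

The Riemannian score-based generative models (RSGMs) of De Bortoli et al. (2022) use vector fields $E_1,\dots,E_n$ for two purposes. The first is to parametrise the score as $\sum_i s_iE_i$. Here any spanning family will do, but divergence-free fields simplify the implicit score matching loss, and the authors obtain such fields on Lie groups and homogeneous spaces. The second is to write Brownian motion as a stochastic differential equation (SDE), which requires $\Delta_{\mathcal M}=\sum_iE_i^2$. On a general manifold they obtain this from an isometric embedding. That construction uses order $d^2$ fields, which are not divergence-free.

We ask whether one family can serve both purposes on an arbitrary compact manifold, and how small it can be. The problem is a counterpart of Nash's. An isometric immersion is a family of *gradient* fields with $\sum_iE_i\otimes E_i=g^{-1}$, and we look for *divergence-free* fields satisfying the same identity. On oriented surfaces the two problems agree locally.

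We show that they differ sharply in higher dimension. A number of fields linear in $d$ suffices for all $d\ge3$. For $d\ge50$ the metric imposes no constraint: every spanning family can be deformed into a smooth solution of the same size.

## 2 Euclidean and homogeneous frames

Throughout, $(\mathcal M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d$, and all fields are smooth. We fix $U\in C^\infty(\mathcal M)$ and the probability measure $p_{\rm ref}\propto e^{-U}\mathrm{Vol}$. Divergences are taken with respect to $p_{\rm ref}$, so $\operatorname{div}X=\operatorname{div}_gX-XU$. We set $\mathcal L=\operatorname{div}\nabla$, which equals $\Delta_{\mathcal M}$ when $U=0$.

A *family* $E=(E_1,\dots,E_n)$ of vector fields is identified with the bundle map $T^*\mathcal M\to\mathbb R^n$, $\xi\mapsto(\xi(E_i))_i$. Matrices act by $(AE)_i=\sum_jA_{ij}E_j$. We write
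$$G(E)=\sum_iE_i\otimes E_i .$$
The family is *spanning* if $G(E)$ is positive definite, and a *Parseval frame* if $G(E)=g^{-1}$. A Parseval frame of size $d$ is an orthonormal frame.

**Definition.** An *incompressible frame* is a Parseval frame with $\operatorname{div}E_i=0$ for all $i$.

For such a frame $\nabla f=\sum_i(E_if)E_i$, and hence
$$\mathcal L=\sum_{i=1}^nE_i^2. \tag{1}$$
With $U=0$, examples are the coordinate fields on a flat torus, a left-invariant orthonormal frame on a compact Lie group, and the $d(d+1)/2$ elementary rotations of the round sphere. All of these come from symmetries.

## 3 Incompressible frames on Riemannian manifolds

### 3.1 Main result

Let $\sigma$ be the least size of a spanning family on $\mathcal M$, and $n^\star$ the least size of an incompressible frame. Clearly $n^\star\ge\sigma$. We have $\sigma=d$ if $\mathcal M$ is parallelizable. Otherwise $\sigma$ is the least dimension of a Euclidean space in which $\mathcal M$ immerses (Hirsch, 1959). For $d\ge2$, Whitney's immersion theorem gives $\sigma\le2d-1$.

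**Theorem 1 (Incompressible frames).** *For all $g$ and $U$ the following hold.*

*(a) If $d\ge3$, then $n^\star\le5\sigma+5\le10d$.*

*(b) If $d\ge11$ and $n\ge50$, then every spanning family of size $n$ is homotopic, through spanning families, to an incompressible frame.*

Any representation of the elliptic operator $\mathcal L$ as a sum of squares uses a spanning family. Together with (1), this gives the following.

**Corollary 2.** *If $d\ge50$, then $n^\star=\sigma$, and this is also the least number of vector fields whose squares sum to $\mathcal L$. In particular, $\mathcal M$ has a divergence-free orthonormal frame if and only if it is parallelizable, and every metric on $\mathbb S^d$ has $n^\star=d+1$.*

Some restriction on $d$ is necessary. On an oriented surface with $U=0$, the forms $\iota_{E_i}\mathrm{Vol}$ are closed and their squares sum to $g$. They therefore integrate to an isometric immersion of the universal cover in $\mathbb R^n$. For a hyperbolic surface, Hilbert's theorem then gives $n^\star>3=\sigma$.

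| Construction | Manifolds | Size | Divergence-free |
|---|---|---|---|
| Invariant fields | compact Lie groups | $d$ | yes |
| Rotations | round spheres | $d(d+1)/2$ | yes |
| Isometric embedding | all | order $d^2$ | no |
| Theorem 1(a) | all, $d\ge3$ | at most $10d$ | yes |
| Theorem 1(b) | all, $d\ge50$ | $\sigma$ (optimal) | yes |

*Table 1: Parseval frames whose squares sum to $\Delta_{\mathcal M}$.*

The proof has four ingredients: i) a correction of approximate solutions that satisfy a nondegeneracy condition, ii) a rotation making any family almost divergence-free, iii) small fast waves that create the nondegeneracy, and iv) a global construction of these waves.

### 3.2 Correcting approximate frames

For vector fields $X,Y$, set $\operatorname{curl}(X,Y)=(\operatorname{div}X)Y-(\operatorname{div}Y)X+[X,Y]$. This field is divergence-free, since $\operatorname{div}[X,Y]=X\operatorname{div}Y-Y\operatorname{div}X$. For a function $f$,
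$$\operatorname{curl}(fX,Y)=\operatorname{div}(fX)Y-\operatorname{div}(fY)X+f[X,Y]. \tag{2}$$

Given any family $E$ and $\beta:\mathcal M\to\Lambda^3\mathbb R^n$, define a divergence-free family by
$$(D_E\beta)_i=\tfrac12\sum_{j,k}\operatorname{curl}(\beta_{ijk}E_j,E_k)=\sum_{j,k}\Big\{\operatorname{div}(\beta_{ijk}E_j)E_k+\tfrac12\beta_{ijk}[E_j,E_k]\Big\}.$$
Write $X\odot Y=X\otimes Y+Y\otimes X$. The derivative of $G$ at $E$ in this direction is
$$\sum_iE_i\odot(D_E\beta)_i=\tfrac12\sum_{i,j,k}\beta_{ijk}\,E_i\odot[E_j,E_k]=:B_E\beta, \tag{3}$$
because the divergence terms are antisymmetric in $(i,k)$ and cancel. The linearised equation can thus be solved algebraically wherever $B_E$ is onto $\mathrm{Sym}^2T\mathcal M$. This plays the role of freeness in Nash (1956).

For $\lambda\ge1$ we use the norms $\|u\|_k=\max_{j\le k}\lambda^{-j}\sup|\nabla^ju|$.

**Proposition 3 (Correction).** *For every $L\ge1$ there is $\varepsilon>0$, depending only on $L$, $n$ and $(\mathcal M,g,U)$, with the following property. Let $\lambda\ge1$ and $\eta\in(0,1]$. Let $E$ be a divergence-free family with*
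$$\|E\|_0\le L,\qquad\|\nabla E\|_{14}\le L\eta\lambda,\qquad\|G(E)-g^{-1}\|_{13}\le\varepsilon\eta^2,$$
*and suppose $|B_E^*S|\ge L^{-1}\eta\lambda|S|$ for all $S\in\mathrm{Sym}^2T^*\mathcal M$. Then there is an incompressible frame $E'$ with $\|E'-E\|_0\le\eta$.*

The proof is deferred to App. B.

### 3.3 Rotations and waves

**Proposition 4 (Rotation).** *Let $X$ be a family of size $n\ge2$. Assume $d\ge4$, or $d=3$ and $n$ even. For every $\varepsilon>0$ there are a smooth null-homotopic map $O:\mathcal M\to\mathrm{SO}(n)$ and a divergence-free family $Z$ with $\sup|OX-Z|\le\varepsilon$.*

This does not yet allow us to apply Proposition 3, since it gives no lower bound on $B_E$. A wave of amplitude $\eta$ and frequency $\lambda$ can provide one. However, it typically creates an error of order $\eta^2$ in $G(E)$, which is just too large. The next definition describes waves for which this error can be cancelled. We identify $\mathfrak{so}(n)$ with $\Lambda^2\mathbb R^n$.

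**Definition.** A *wave system* on a Parseval frame $F$ consists of functions $\psi_1,\dots,\psi_\ell\in C^\infty(\mathcal M)$ and smooth $\mathfrak{so}(n)$-valued maps
$$A_j(x,y_j)=P_j(x)\cos y_j+Q_j(x)\sin y_j .$$
With $\xi_j=F\,\mathrm d\psi_j\in\mathbb R^n$ and $\Omega_j=\partial_{y_j}A_j$, we require the following for all $x\in\mathcal M$ and $y\in\mathbb T^\ell$. Supports are taken in $x$.

- **(W1)** $A_j\xi_j=0$, and $\mathrm d\psi_j\ne0$ on the support of $A_j$.
- **(W2)** Each pair of distinct indices can be ordered as $(j,l)$ so that $A_jA_l\xi_j=0$, and $\mathrm d\psi_j,\mathrm d\psi_l$ are linearly independent on the support of $A_jA_lF$.
- **(W3)** For every nonzero symmetric matrix $S$ with range in $F(T_x^*\mathcal M)$,
$$\Gamma(S):=\sum_j\xi_j\wedge(\Omega_jS+S\Omega_j)\ne0\quad\text{in }\Lambda^3\mathbb R^n.$$

**Proposition 5 (From waves to frames).** *Let $d,n$ be as in Proposition 4. A Parseval frame carrying a wave system is homotopic, through spanning families, to an incompressible frame.*

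**Proposition 6 (Existence of waves).**

*(a) Let $d\ge3$ and let $F_0$ be a Parseval frame of even size $n_0$. Then $F_0$, padded with $4n_0$ zero fields, carries a system of four waves.*

*(b) If $d\ge11$, every Parseval frame of size $n\ge50$ carries a system of seven waves.*

Propositions 4 and 5 are proved in App. C, and Proposition 6 in App. D.

*Proof of Theorem 1.* A spanning family $F$ is joined to a Parseval frame by the path $F(F^*F)^{-s/2}$, $s\in[0,1]$. Part (b) now follows from Propositions 5 and 6(b). For (a), add a zero field if necessary to obtain a Parseval frame of even size $n_0\le\sigma+1$, and apply Propositions 5 and 6(a). ∎

## 4 RSGMs with incompressible frames

With an incompressible frame, several Euclidean identities hold without correction terms.

**Proposition 7.** *Let $E$ be an incompressible frame, and let $q$ be a smooth positive probability density with respect to $p_{\rm ref}$.*

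*(a) The SDE $\mathrm d\mathbf X_t=\sum_iE_i(\mathbf X_t)\circ\mathrm d\mathbf B^i_t$ has the generator of the Langevin dynamics $\mathrm d\mathbf X_t=-\frac12\nabla U\,\mathrm dt+\mathrm d\mathbf B_t^{\mathcal M}$. Its stochastic flow preserves $p_{\rm ref}$ almost surely.*

*(b) For every smooth $s:\mathcal M\to\mathbb R^n$,*
$$\int\sum_i\big\{\tfrac12s_i^2+E_is_i\big\}\,q\,\mathrm dp_{\rm ref}=\tfrac12\int\Big\{\sum_i(s_i-E_i\log q)^2-|\nabla\log q|^2\Big\}\,q\,\mathrm dp_{\rm ref}.$$

*(c) Let $\varphi^i$ be the flow of $E_i$ and $\gamma>0$. Let $X\sim q\,p_{\rm ref}$ and $\zeta\sim\mathrm N(0,1)$ be independent. The density $q'$ of $X'=\varphi^i_{\sqrt\gamma\zeta}(X)$ with respect to $p_{\rm ref}$ satisfies*
$$E_i\log q'(x)=-\gamma^{-1/2}\,\mathbb E[\zeta\mid X'=x].$$

The proof is in App. E. By (a) and Corollary 2, for $d\ge50$ Brownian motion is the one-point motion of a volume-preserving flow driven by $\sigma$ scalar noises, and no smooth SDE on $\mathcal M$ produces it with fewer. By (b), the implicit loss splits into $n$ scalar losses, whose minimisers give $\sum_is_iE_i=\nabla\log q$. Part (c) is an exact denoising identity for one step of a splitting scheme, and it involves no heat kernel.

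## 5 Related work

**Sums of squares.** The standard general construction uses an isometric embedding (Nash, 1956; Hsu, 2002, Theorem 3.1.4). Elworthy et al. (1999) obtain driftless representations of elliptic diffusions from universal connections. To our knowledge, previous general bounds on the number of fields were at least quadratic in $d$, and did not give divergence-free fields. Paus (1998) proved that the Laplacian of an *analytic* metric is *locally* a sum of $d$ squares when $d\ge3$, and that for surfaces this requires flatness. Corollary 2 is global and holds for smooth metrics. Fang and Luo (2015) use divergence-free frames to represent the Navier–Stokes equations and construct them on symmetric spaces. Their frames satisfy a further identity that we do not impose.

**Divergence-free frames.** Gromov (1986) constructed divergence-free framings of three-manifolds with no metric condition. Bryant (2010) asked which Riemannian three-manifolds have orthonormal ones. These correspond to generalized Killing spinors (Moroianu and Semmelmann, 2014), and Lin (2024) obtained frames that are orthonormal up to a scalar function. Corollary 2 answers the analogue of Bryant's question for $d\ge50$. Parseval frames without a differential constraint are studied by Freeman et al. (2012) and Ballas et al. (2023).

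**Oscillation and correction.** Our strategy of approximating by oscillations and then correcting is due to Nash (1956). Proposition 4 is a corrugation argument in the style of Nash and Kuiper, and App. B follows the iteration of Moser (1961). The work closest in technique is that of Székelyhidi and Ziener (2026), who construct a single divergence-free unit field on three-dimensional domains. Identity (3) is a version for frames of the formula $X\cdot\operatorname{curl}(uX)=u\,X\cdot\operatorname{curl}X$, which they discuss and trace to Gromov (1986). They also point out the difficulty of keeping nondegeneracy when there are no spare components. Wave systems are our way around that difficulty.

## 6 Discussion and limitations

We have shown that the divergence-free frames used by RSGMs on homogeneous spaces exist on every compact manifold of dimension at least three. In high dimension their least size depends only on the tangent bundle.

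For $3\le d<50$ we do not determine $n^\star$ in general. We obtain $n^\star\le5\sigma+5$, and $n^\star\le\max(\sigma,50)$ when $d\ge11$. The threshold $50$ comes from a dimension count that we have not optimised, and our method says nothing about Bryant's original case $n=d=3$. The frames are highly oscillatory, so their numerical use would require derivative bounds that we do not provide. Non-compact manifolds are not covered.

# Supplementary material

## A Organization and preliminaries

App. B proves Proposition 3, App. C proves Propositions 4 and 5, App. D proves Proposition 6, and App. E proves Proposition 7.

We use the following standard estimates (Hörmander, 1976, Appendix A). Their constants do not depend on $\lambda\ge1$, because interpolation makes $\|u\|_k$ uniformly equivalent to $\|u\|_{C^0}+\lambda^{-k}\|u\|_{C^k}$.

- Products satisfy $\|uv\|_k\le C_k(\|u\|_k\|v\|_0+\|u\|_0\|v\|_k)$.
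- If $u$ takes values in a fixed compact subset of the domain of a smooth map $\Psi$, then $\|\Psi(u)\|_k\le C_k(1+\|u\|_k)$.
- For $\tau\ge1$, smoothing at frequency $\lambda\tau$ gives linear operators $J_\tau$ such that, for $j\le k$,
$$\|J_\tau u\|_k\le C_k\tau^{k-j}\|u\|_j,\qquad\|u-J_\tau u\|_0\le C_k\tau^{-k}\|u\|_k.$$

## B Proof of Proposition 3

Constants $C_k$ with $k\le13$, and constants without an index, depend only on $L$, $n$ and $(\mathcal M,g,U)$. For $k>13$ they may also depend on $E,\lambda,\eta$.

**Right inverse.** Let $\tilde E=E+\eta v$. The map $(\eta\lambda)^{-1}B_{\tilde E}$ is polynomial in $\tilde E$ and $(\eta\lambda)^{-1}\nabla\tilde E$. These two arguments differ from their values at $v=0$ by $O(\|v\|_1)$. Hence there is a uniform $\delta>0$ such that, for $\|v\|_1\le\delta$, they lie in a fixed compact set on which this map is onto.

Put $B^+=B^*(BB^*)^{-1}$ and $T_vf=\eta D_{\tilde E}(B^+_{\tilde E}f)$. The family $T_vf$ is divergence-free. By (3) and App. A,
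$$\sum_i\tilde E_i\odot(T_vf)_i=\eta f,\qquad\|T_vf\|_k\le C_k\big(\|f\|_{k+1}+\|v\|_{k+2}\|f\|_0\big). \tag{4}$$
Here the factor $\lambda$ from $D_{\tilde E}$ and the factor $(\eta\lambda)^{-1}$ from $B^+$ cancel against $\eta$.

**Iteration.** Let $\tau_0\ge2$ be large, $\tau_{q+1}=\tau_q^{3/2}$, $J_q=J_{\tau_q}$ and $\varepsilon=\tau_0^{-6}$. Starting from $u_0=0$, define
$$f_q=\eta^{-2}\big(g^{-1}-G(E+\eta u_q)\big),\qquad w_q=T_{J_qu_q}(J_qf_q),\qquad u_{q+1}=u_q+w_q.$$
Since $G$ is quadratic, (4) gives
$$f_{q+1}=(f_q-J_qf_q)-\sum_i(u_q-J_qu_q)_i\odot(w_q)_i-G(w_q). \tag{5}$$

We prove by induction that $\|f_q\|_0\le\tau_q^{-6}$, $\|u_q\|_1\le1$ and $\|J_qu_q\|_1\le\delta$. These hold for $q=0$. Assume that they hold up to $q$, and set $H_{q,k}=1+\|u_q\|_k+\|f_q\|_k$. By (4),
$$\|w_q\|_k\le C_k\tau_q^{k+1}\|f_q\|_0,\qquad\|w_q\|_k\le C_k\tau_qH_{q,k}. \tag{6}$$
The first bound gives $\|u_{q+1}\|_1\le C\sum_j\tau_j^{-4}$. For large $\tau_0$ this proves the two claims on $u_{q+1}$.

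The second bound and (5) give $H_{q+1,k}\le C_k\tau_qH_{q,k}$. We have $\prod_{j<q}\tau_j\le\tau_q^2$, and $C_k^q\le C_k'\tau_q$ uniformly in $\tau_0\ge2$. Therefore $H_{q,k}\le C_k\tau_q^3$, and (5) yields
$$\|f_{q+1}\|_0\le C_k\tau_q^{3-k}+C\tau_q^2\|f_q\|_0^2. \tag{7}$$
With $k=13$, the right-hand side is at most $C\tau_q^{-10}$. This is at most $\tau_{q+1}^{-6}=\tau_q^{-9}$ for large $\tau_0$, which closes the induction.

**Smoothness.** Suppose $\|f_q\|_0=O(\tau_q^{-a})$ for some $a\ge6$. Taking $k$ large in (7) improves the exponent to $(4a-4)/3\ge a+2/3$. So the bound holds for every $a$. By (6), $u_q$ converges in every $C^k$ to a divergence-free family $u$ with $\|u\|_0\le1$. Since $f_q\to0$, the family $E'=E+\eta u$ is an incompressible frame. ∎

## C Proofs of Propositions 4 and 5

Let $w(x,y)$ be a smooth function, periodic with mean zero in $y$, and let $\hat w$ be its mean-zero primitive in $y$. Let $X$ be a vector field and $\phi$ a function with $\mathrm d\phi\ne0$ on the support of $wX$. Set $Y=\nabla\phi/|\nabla\phi|^2$. Then (2) gives
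$$\operatorname{curl}\big(\lambda^{-1}\hat w(x,\lambda\phi)Y,\,X\big)=w(x,\lambda\phi)\{X-(X\phi)Y\}+\lambda^{-1}\tilde X(x,\lambda\phi), \tag{8}$$
where $\tilde X$ is smooth, periodic in its second argument and independent of $\lambda$. Both sides are supported in the support of $wX$.

### C.1 Proof of Proposition 4

Split the family into groups of two or three fields, each with fewer than $d$ members. The groups can be treated separately, so we may assume $2\le n<d$.

The Haar mean of $\mathrm{SO}(n)$ is zero. Hence there is a smooth path $c:[0,1]\to\mathrm{SO}(n)$ with $c(0)=I$ such that the loops $\gamma_s(y)=c(s(1-\cos y)/2)$ satisfy the following: the mean of $\gamma_1$ has operator norm at most $\varepsilon$. It suffices to let $c$ linger at finitely many points whose average is small.

Cover $\mathcal M$ by balls $B(x_\nu,r)$, $\nu\le\bar\nu$, whose doubles overlap with multiplicity bounded independently of $r$. Let $\chi_\nu:\mathcal M\to[0,1]$ equal $1$ on the ball and be supported in its double. Since $n<d$, there is a function $\phi_\nu$, linear in normal coordinates at $x_\nu$, whose differential at $x_\nu$ is a unit covector annihilating every $X_i$. For small $r$ we have $|\mathrm d\phi_\nu|\ge1/2$ and $|X_i\phi_\nu|\le\varepsilon$ on the doubled ball.

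Let $R_\nu=\gamma_{\chi_\nu}(\lambda_\nu\phi_\nu)$, let $\bar R_\nu$ be the mean of $\gamma_{\chi_\nu}$, and put $O=R_1\cdots R_{\bar\nu}$. Scaling the $\chi_\nu$ to zero shows that $O$ is null-homotopic. We have
$$OX=\bar R_1\cdots\bar R_{\bar\nu}X+\sum_\nu R_1\cdots R_{\nu-1}(R_\nu-\bar R_\nu)\bar R_{\nu+1}\cdots\bar R_{\bar\nu}X .$$
The first term has norm at most $\varepsilon|X|$, because at each point some $\chi_\nu$ equals $1$.

Choose the $\lambda_\nu$ in succession. The $\nu$-th summand has the form $w(x,\lambda_\nu\phi_\nu)X$, where the matrix $w$ has mean zero, has norm at most $2$, and does not depend on $\lambda_\nu$. By (8), for large $\lambda_\nu$ this summand is within $C\varepsilon$ of a divergence-free family supported in the same doubled ball. By bounded overlap, the sum $Z$ of these families satisfies $|OX-Z|\le C\varepsilon$, with $C$ independent of $\varepsilon$. ∎

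### C.2 Proof of Proposition 5

**The approximate frame.** With the orderings of (W2), define
$$\Theta(x,y)=I+\eta\sum_jA_j+\eta^2\Big(\tfrac12\sum_jA_j^2+\sum_{(j,l)}A_jA_l\Big).$$
The $A_j$ are skew and each unordered pair occurs once. Hence $\Theta^\top\Theta=I+O(\eta^3)$ in every $C^k(\mathcal M\times\mathbb T^\ell)$. Expand
$$\Theta F=\bar F(x)+\sum_{\kappa\ne0}e^{i\kappa\cdot y}X_\kappa(x).$$
Only the frequencies $\pm e_j$, $\pm2e_j$ and $\pm e_j\pm e_l$ occur. By (W1) and (W2), the fields of $X_\kappa$ annihilate $\mathrm d(\kappa\cdot\psi)$, and this differential does not vanish on their support. For the mixed frequencies we use $A_jA_l\xi_j=A_jA_l\xi_l=0$.

By Proposition 4, choose $O$ and $Z$ with $|O\bar F-Z|\le\eta^3$. Apply (8) to each field of $OX_\kappa$, with $w=e^{iy}$ and $\phi=\kappa\cdot\psi$. Adding the results to $Z$ gives a real divergence-free family
$$E=O\,\Theta(x,\lambda\psi)F+(Z-O\bar F)+\lambda^{-1}\tilde X(x,\lambda\psi).$$

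Fix $\eta,O,Z$ and let $\lambda\to\infty$. In the norms $\|\cdot\|_k$, a derivative that does not fall on $y$ gains a factor $\lambda^{-1}$. Moreover $G(O\Theta F)=G(\Theta F)$. For large $\lambda$ we therefore have
$$\|E-OF\|_0\le C\eta,\qquad\|G(E)-g^{-1}\|_{13}\le C\eta^3,\qquad\|\nabla E\|_{14}\le C\eta\lambda,$$
$$\Big\|\lambda^{-1}\nabla E-\eta\sum_j\mathrm d\psi_j\otimes O\Omega_jF\Big\|_0\le C\eta^2,$$
where $C$ does not depend on $\eta,O,Z$.

**Nondegeneracy.** Fix $x$. A constant rotation of the family does not change $|B_E^*S|$, so we may assume $O(x)=I$. Identify $S\in\mathrm{Sym}^2T_x^*\mathcal M$ with the matrix $S_{ab}=S(F_a,F_b)$. It has the same norm, and its range lies in $F(T_x^*\mathcal M)$. The estimates above give
$$S(E_c,[E_a,E_b])=\eta\lambda\sum_j\big\{\xi_{j,a}(\Omega_jS)_{bc}-\xi_{j,b}(\Omega_jS)_{ac}\big\}+O(\eta^2\lambda|S|).$$
By (3), $B_E^*S$ is a constant multiple of the antisymmetrisation of this expression in $(a,b,c)$. The skew part of $\Omega_jS$ is $\frac12(\Omega_jS+S\Omega_j)$. Thus
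$$B_E^*S=c\,\eta\lambda\,\Gamma(S)+O(\eta^2\lambda|S|)$$
for a numerical constant $c\ne0$. By (W3) and compactness, $|\Gamma(S)|\ge c'|S|$ with $c'>0$.

The hypotheses of Proposition 3 therefore hold for small $\eta$, with $L$ independent of $\eta$, once $C\eta\le\varepsilon$. We obtain an incompressible frame $E'=OF+O(\eta)$. For small $\eta$ the segment from $E'$ to $OF$ consists of spanning families, and $OF$ is homotopic to $F$. ∎

## D Proof of Proposition 6

### D.1 Four waves

Write $\mathbb R^{5n_0}=V_0\oplus\dots\oplus V_4$, where $F$ takes values in $V_0\cong\mathbb C^{n_0/2}$. Fix isometries $\iota_j:V_0\to V_j$.

In $(\mathbb R^d)^4$, the quadruples contained in a union of two lines form a semialgebraic set of dimension $2d+2$. Its codimension is $2d-2>d$. By Thom's jet transversality theorem, we can choose $\psi_1,\dots,\psi_4$ so that at every point three of the $\mathrm d\psi_j$ are pairwise independent. By compactness, there are cutoffs $\chi_j$ supported in $\{\mathrm d\psi_j\ne0\}$ such that at every point three such indices also have $\chi_j\ne0$.

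Let $\Pi_j$ be the orthogonal projection onto $V_0\cap\xi_j^\perp$, and set
$$C_j=\chi_j\,\iota_j\,e^{iy_j}\,\Pi_j,\qquad A_j=C_j-C_j^\top .$$
Then (W1) holds. For $j\ne l$ we have $A_lV_0\subset V_l$ and $A_jV_l=0$. Hence $A_jA_lF=0$, which gives (W2).

Suppose that $S$ has range in $V_0$ and $\Gamma(S)=0$. Contracting $\Gamma(S)$ with vectors of $V_j$ shows that, whenever $\chi_j\ne0$,
$$\xi_j\wedge Sv=0\quad\text{for all }v\in V_0\cap\xi_j^\perp .$$
The quadratic form of $S$ thus vanishes on three distinct hyperplanes of $V_0$. It is divisible by three non-proportional linear forms, so it is zero. This proves (W3). ∎

### D.2 Seven waves

**The waves.** Index the waves by $\mathbb Z/7$ and put $I_j=j+\{0,1,2,4\}$. For $j\ne l$, exactly one of $l\in I_j$ and $j\in I_l$ holds; this is the Paley tournament.

Choose $\psi:\mathcal M\to\mathbb R^7$ with differential transverse to the rank strata. Rank at most $5$ has codimension $2(d-5)>d$, so it does not occur. The rank is $7$ on an open set of *regular* points, and $6$ on a six-dimensional submanifold of *singular* points.

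Let $W_j=\{\xi_l:l\in I_j\}^\perp\subset\mathbb R^n$, and let $\delta_j$ be the Gram determinant of $(\xi_l)_{l\in I_j}$. Let $\Pi_j$ be $\delta_j$ times the orthogonal projection onto $W_j$. It is polynomial in the $\xi_l$, hence smooth. For constant matrices $P_j,Q_j\in\mathfrak{so}(n)$, set
$$A_j=\Pi_j(P_j\cos y_j+Q_j\sin y_j)\Pi_j .$$

We show below that (W3) holds for almost every $(P,Q)\in\mathfrak{so}(n)^{14}$. Granting this, multiply $A_j$ by a cutoff that vanishes on a small neighbourhood of $\{\delta_j=0\}$. This changes $\Omega_j$ uniformly little, so (W3) persists by compactness. Now (W1) holds. For (W2), order each pair so that $j\in I_l$. Then $A_l\xi_j=0$, and $\mathrm d\psi_j,\mathrm d\psi_l$ are independent on the support of $A_l$.

**Local data.** Fix $(x,y)$. Let $\Xi=\operatorname{span}(\xi_j)$, $W=\Xi^\perp$, $h=\dim\Xi$ and $m=n-h$. We select a basis $(\xi_l)_{l\in\mathsf I}$ of $\Xi$ and a set $\mathsf J\subset\mathsf I$ of $a$ waves, as follows.

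- At a regular point, take $\mathsf I=\mathsf J=\mathbb Z/7$.
- At a singular point there is a unique linear relation among the $\xi_l$. Translating the indices, assume that it involves $\xi_0$. Take $\mathsf I=\{1,\dots,6\}$ and $\mathsf J=\{1,2,4\}$. The complements of $I_1,I_2,I_4$ in $\mathsf I$ are $\{4,6\},\{1,5\},\{2,3\}$.

In both cases $I_j\subset\mathsf I$ for $j\in\mathsf J$. Each $l\in\mathsf I$ lies outside exactly $t$ of the sets $I_j$, $j\in\mathsf J$, where
$$(h,a,t)=(7,7,3)\ \text{at regular points},\qquad(h,a,t)=(6,3,1)\ \text{at singular points}.$$
As $(P,Q)$ varies, the $\Omega_j$ with $j\in\mathsf J$ range independently over $\Lambda^2W_j$. If $(\xi^l)$ is the dual basis of $\Xi$, then
$$W_j=W\oplus\operatorname{span}\{\xi^l:l\in\mathsf I\setminus I_j\}.$$

**A rank bound.** Let $S\ne0$ be any symmetric $n\times n$ matrix. Put $K=W\cap\ker S$, $W'=W\cap K^\perp$ and $p=\dim W'$. Define
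$$\mathcal B=\sum_{j\in\mathsf J}\xi_j\wedge SW_j\subset\Lambda^2(K^\perp),\qquad\rho=\dim\mathcal B.$$

**Lemma 8.** *The linear map $(P,Q)\mapsto\Gamma(S)$ has rank at least*
$$(m-p)\rho+\tfrac a4\,p(p-2)\,\mathbf 1_{p\ge10}.$$
*Moreover $\rho\ge(t+1)p$. If $p=0$, then $\rho\ge2$ at regular points and $\rho\ge1$ at singular points.*

*Proof.* Let $\pi$ be the orthogonal projection onto $W$, and let $S_0=\pi S|_{W'}$, a symmetric map of $W'$. Let $r$ be its rank and $e=p-r$. The matrix $S$ maps $\ker S_0$ injectively onto a subspace $Y\subset\Xi$. In particular $e\le7$.

For $\Omega=v\wedge w$ we have $\Omega S+S\Omega=Sv\wedge w+v\wedge Sw$. Taking $v\in W_j$ and $w\in K$ shows that the image of our map contains $\mathcal B\wedge K$, which has dimension $(m-p)\rho$.

Taking $\Omega_j\in\Lambda^2W'$ instead gives elements of $\Lambda^3(K^\perp)$, which meets $\mathcal B\wedge K$ trivially. Their component in $\Xi\otimes\Lambda^2W'$ is
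$$\sum_{j\in\mathsf J}\xi_j\otimes(\Omega_jS_0+S_0\Omega_j).$$
The nullity of $\Omega\mapsto\Omega S_0+S_0\Omega$ is the number of pairs of eigenvalues of $S_0$ with sum zero. This is at most
$$\tfrac14r^2+\tbinom e2=\tfrac14p^2+\tfrac14e(3e-2-2p),$$
and hence at most $p^2/4$ when $p\ge10$. Each $j\in\mathsf J$ then contributes rank at least $\binom p2-p^2/4=p(p-2)/4$. This proves the first claim.

Next, $\mathcal B\subset\Lambda^2\Xi\oplus(\Xi\otimes W')$, and its projection on the second summand is $\bigoplus_{j\in\mathsf J}\xi_j\otimes\pi SW_j$. The map $\pi S$ is the adjoint of $S|_W$, so its range is $W'$. Hence $e$ of the vectors $\pi S\xi^l$ form a basis of $W'/\operatorname{ran}S_0$. Each of these indices lies outside $t$ of the sets $I_j$, and every $\pi SW_j$ contains $\operatorname{ran}S_0$. The projection therefore has dimension at least $ar+te$.

The kernel of this projection contains $\Xi_3\wedge Y$, where $\Xi_3$ is the span of three of the $\xi_j$, $j\in\mathsf J$. If $f=\dim(\Xi_3\cap Y)$, then $\dim(\Xi_3\wedge Y)\ge3(e-f)+f\ge e$. Thus $\rho\ge ar+(t+1)e\ge(t+1)p$.

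Finally let $p=0$, so that $S$ is a nonzero symmetric map of $\Xi$. At a regular point, choose $l$ with $S\xi^l\ne0$. The three bivectors $\xi_j\wedge S\xi^l$ with $l\notin I_j$ span a space of dimension at least two.

At a singular point, suppose $\rho=0$. Then $S\xi^l\in\mathbb R\xi_j$ for the unique $j\in\mathsf J$ with $l\notin I_j$. By symmetry of $S$, a nonzero entry $\langle S\xi^l,\xi^{l'}\rangle$ would force both $l\notin I_{l'}$ and $l'\notin I_l$. This is impossible, so $S=0$, a contradiction. ∎

**Counting dimensions.** We use the following fact. Let $L_z$ be linear maps on a finite-dimensional space $\mathcal P$, depending smoothly on $z$ in a manifold $\mathsf Z$. Then the union of the kernels of those $L_z$ with rank greater than $\dim\mathsf Z$ is a null set. Indeed, near such a $z$ we can keep $\dim\mathsf Z+1$ independent equations. Their solutions form a vector bundle whose total space has dimension $\dim\mathcal P-1$. The smooth image of this space in $\mathcal P$ is null, and countably many neighbourhoods suffice.

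Apply this with $\mathcal P=\mathfrak{so}(n)^{14}$, for each $p$ and each of the two types of points. Let $\mathsf Z$ be the manifold of tuples $(x,y,K,S)$, where $K\subset W$ has codimension $p$ and $S\in\mathrm{Sym}^2(K^\perp)$ has norm one. Then
$$\dim\mathsf Z=D+7+p(m-p)+\tbinom{p+h+1}2-1,$$
with $D=d\le n$ for regular points and $D=6$ for singular points. Every unit matrix $S$ occurs in some tuple with $K=W\cap\ker S$, and Lemma 8 applies to that tuple. It therefore suffices to check that
$$\Phi(p):=(m-p)(\rho-p)+\tfrac a4p(p-2)\mathbf 1_{p\ge10}-\tbinom{p+h+1}2>D+6 .$$

For $p\ge1$, insert $\rho-p\ge tp$. The resulting lower bound is concave in $p$ on $[1,9]$ and on $[10,m]$, so only the endpoints need to be checked. Since $n\ge50$, we have $m\ge43$ at regular points and $m\ge44$ at singular points.

| $p$ | Regular points | Singular points |
|---|---|---|
| $0$ | $2m-28$ | $m-21$ |
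| $1$ | $3m-39$ | $m-29$ |
| $9$ | $27m-379$ | $9m-201$ |
| $10$ | $30m-313$ | $10m-176$ |
| $m$ | $\frac54m^2-11m-28$ | $\frac14m^2-8m-21$ |
| Must exceed | $m+13$ | $12$ |

*Table 2: Lower bounds for $\Phi(p)$.*

Every entry exceeds the value in the last row. Hence, for almost every $(P,Q)$, we have $\Gamma(S)\ne0$ for all $x$, $y$ and $S\ne0$. This proves (W3). ∎

## E Proof of Proposition 7

(a) The generator is $\frac12\sum_iE_i^2=\frac12\mathcal L$, by (1). By Liouville's formula for stochastic flows (Kunita, 1990, Section 4.3), the Jacobian of the flow with respect to $p_{\rm ref}$ is
$$\exp\Big(\sum_i\int_0^t\operatorname{div}E_i(\mathbf X_u)\circ\mathrm d\mathbf B^i_u\Big)=1 .$$

(b) Since $\operatorname{div}E_i=0$, we have $\int(E_is_i)\,q\,\mathrm dp_{\rm ref}=-\int s_i(E_i\log q)\,q\,\mathrm dp_{\rm ref}$. Complete the square and use $\sum_i(E_i\log q)^2=|\nabla\log q|^2$.

(c) Let $\mathrm n$ be the standard Gaussian density. The flow $\varphi^i$ preserves $p_{\rm ref}$, so $(X',\zeta)$ has density $q(\varphi^i_{-\sqrt\gamma z}x)\,\mathrm n(z)$. On the first factor, $E_i$ acts as $-\gamma^{-1/2}\partial_z$. Integrating by parts in $z$ gives
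$$E_iq'(x)=-\gamma^{-1/2}\int z\,q(\varphi^i_{-\sqrt\gamma z}x)\,\mathrm n(z)\,\mathrm dz .$$
Dividing by $q'(x)$ concludes the proof. ∎
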